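# The LQP-Based Decomposition Method with Generic Weights Finds Strictly Complementary Solutions of Linear Programs and Skew Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method with logarithmic-quadratic proximal (LQP) regularization, proposed by Yuan and Li, keeps its primal iterates positive. We ask whether its limit is strictly complementary, as it is for path-following methods. For solvable linear programs, and more generally for affine operators with skew-symmetric linear part, the answer is yes from every positive starting point, provided that the proximal weights avoid a proper algebraic set. This set does not depend on the cost vector, the right-hand side, or the starting point. The result holds for multiplier steps $1\le\gamma<(1+\sqrt5)/2$. For monotone affine problems with given matrices, suitable weights exist exactly when every solvable instance has a strictly complementary solution. Examples show that the conclusion can fail for exceptional weights, for every $\gamma<1$, and for quadratic regularization.

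**Key words.** variational inequality, alternating direction method, logarithmic-quadratic proximal method, strict complementarity, optimal partition

**AMS subject classifications.** 90C05, 90C33, 65K15

## 1. Introduction.

We consider the variational inequality (VI) of finding $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0\quad\forall u\in\Omega, \tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad \Omega=\{u\in\mathcal R^n_+\times\mathcal R^m_+\mid Ax+By=b\}, \tag{1.2}$$

$f$ and $g$ are monotone, and $b\in\mathcal R^l$. Put $C=(A,B)$ and $w=(u,\lambda)$. The problem is equivalent to

$$0\le u\perp s(w):=F(u)-C^T\lambda\ge0,\qquad Cu=b, \tag{1.3}$$

whose solution set we denote by $\mathcal W^*$. A solution is *strictly complementary* if $u+s(w)>0$. Such a solution displays the *optimal partition*: it tells which variables are positive in some solution and which vanish in all of them. Every solvable linear program has one [9].

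Yuan and Li [19] combined the alternating direction method (ADM) with the logarithmic-quadratic proximal (LQP) term of [1]. Given $w^k$ with $u^k>0$, their method takes $x^{k+1}$ and $y^{k+1}$ to be the unique positive solutions [19, Lemma 3.1] of

$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+R[(x-x^k)+\mu(x^k-X_k^2x^{-1})]=0, \tag{1.4}$$

$$g(y)-B^T[\lambda^k-H(Ax^{k+1}+By-b)]+S[(y-y^k)+\mu(y^k-Y_k^2y^{-1})]=0, \tag{1.5}$$

and then sets

$$\lambda^{k+1}=\lambda^k-\gamma H(Ax^{k+1}+By^{k+1}-b). \tag{1.6}$$

Here $H$ is symmetric positive definite, $R$ and $S$ are positive diagonal, $\mu\in(0,1)$, $X_k=\operatorname{diag}(x^k)$, and $Y_k=\operatorname{diag}(y^k)$. Inverses of vectors are componentwise. The basic method has $\gamma=1$, and [19, Remark 2.3] allows $0<\gamma<(1+\sqrt5)/2$. Later work has concentrated on complexity bounds and variants; see, e.g., [3, 18].

The method was motivated by its interior-point property, so it is natural to ask whether this property leaves a trace on the limit. Path-following methods produce strictly complementary solutions of linear programs because their iterates stay near the central path [10]. Bregman proximal methods of entropy type reach the relative interior of the primal optimal face [13]; their Lyapunov function blows up when a coordinate that is positive in some solution tends to zero. Neither mechanism is present in (1.4)–(1.6). The method has no centering condition, and its Lyapunov function is a squared Euclidean norm, which is finite on the boundary.

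For splitting methods, strict complementarity of the limit has commonly been a hypothesis of the local analysis [4, 14]. Lu and Yang [15] and Díaz et al. [5] stress that it often fails in practice, and they develop identification results that do not need it. The recent preprint [16] proves that, on linear programs, the primal iterates of the primal-dual hybrid gradient method eventually have the same zero coordinates as their limit. These results concern the partition of the limit, which need not be the optimal partition. For LQP methods without splitting, quadratic convergence on linear programs was proved in [2]. We know of no earlier result on the complementarity of the limit of (1.4)–(1.6).

In this paper we study monotone affine operators

$$F(u)=Mu+c,\qquad M=\operatorname{diag}(M_1,M_2),\qquad u^TMu\ge0\quad\forall u, \tag{1.7}$$

with $1\le\gamma<(1+\sqrt5)/2$. Suppose first that $M$ is skew-symmetric, which covers linear programs and matrix games. We show that almost every choice of $(R,S)$ makes the limit strictly complementary *simultaneously for all solvable data $(b,c)$ and all positive starting points*. The method is not modified, and no Slater, rank, or uniqueness condition is used. For general $M$, weights with this property exist if and only if every solvable instance has a strictly complementary solution.

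Section 2 states the results. Section 3 collects the properties needed for the proofs, which are given in section 4. Section 5 presents counterexamples, and section 6 concludes.

## 2. The main results.

From now on, (1.7) holds. Let

$$D=\operatorname{diag}(d):=(1+\mu)\begin{pmatrix}R&0\\0&S\end{pmatrix},\qquad \theta:=\frac{\mu}{1+\mu}<\frac12,\qquad \Gamma:=C^THC,\qquad U:=\begin{pmatrix}0&A^THB\\0&0\end{pmatrix}.$$

We call $d$ the *weight vector*. The linear part of the iteration is described by the matrix polynomial

$$L(t):=\big(1+(\gamma-1)t\big)\Gamma-(t-1)M+(t-1)^2(D-U). \tag{2.1}$$

Its off-diagonal entries do not depend on $d$. Index sets used as subscripts denote subvectors and submatrices.

**Definition 2.1.** The vector $d$ is *exceptional* if there are a nonempty index set $T$, an index $i\notin T$ with $L_{iT}\not\equiv0$, a complex number $t\ne1$, and a vector $\xi\in\mathbb C^T$ without zero entries, such that

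$$L_{TT}(t)\xi=0\quad\text{and}\quad L_{iT}(t)\xi=0. \tag{2.2}$$

Thus $d$ is exceptional when an oscillation of the coordinates in $T$ cancels exactly at a coordinate coupled to them. This is an observability test in the sense of Hautus [12].

We also use the following condition: for some $\kappa\ge1$,

$$\xi^TM\xi\le\kappa\|C\xi\|_H^2\quad\text{and}\quad\kappa\,\xi^TM\xi<\|\xi\|_D^2\qquad\forall\xi\in\mathcal R^{n+m}\setminus\{0\}. \tag{2.3}$$

If $M$ is skew-symmetric, and in particular for linear programs, (2.3) holds for all weights.

**Theorem 2.2.** *Let $\mu\in(0,1)$ and $1\le\gamma<(1+\sqrt5)/2$.*

(a) *The exceptional vectors lie in the zero set of a nonzero real polynomial that depends only on $M,A,B,H$, and $\gamma$.*

(b) *Suppose that $d$ is not exceptional and that (2.3) holds. Then, for all $b,c$ with $\mathcal W^*\neq\emptyset$ and every $w^0\in\mathcal R^{n+m}_{++}\times\mathcal R^l$, the sequence generated by (1.4)–(1.6) converges R-linearly to a strictly complementary solution.*

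The next theorem shows that this reaches the largest possible class of matrices.

**Theorem 2.3.** *Fix $M,A,B,H$, $\mu\in(0,1)$, and $1\le\gamma<(1+\sqrt5)/2$. The following statements are equivalent.*

(i) *For all $b,c$ with $\mathcal W^*\ne\emptyset$, a strictly complementary solution exists.*

(ii) *$\xi^TM\xi=0$ whenever $C\xi=0$.*

(iii) *There are positive diagonal $R,S$ such that, for all $b,c$ with $\mathcal W^*\neq\emptyset$ and every $w^0\in\mathcal R^{n+m}_{++}\times\mathcal R^l$, the method converges to a strictly complementary solution.*

Let $P^*$ be the set of indices $i$ such that $u_i>0$ in some solution.

**Corollary 2.4.** *Under the assumptions of Theorem 2.2(b),*

$$\lim_{k\to\infty}\frac{u_i^{k+1}}{u_i^k}=\begin{cases}1,&i\in P^*,\\0,&i\notin P^*,\end{cases}$$

*and $u_i^{k+1}=O((u_i^k)^2)$ for $i\notin P^*$. Moreover, the limit $w^\infty$ satisfies*

$$\limsup_{k\to\infty}\|w^k-w^\infty\|^{1/k}\le1/t_*,$$

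*where $t_*\in(1,\infty]$ is the least modulus of a root of $\det L_{P^*P^*}(t)$ with $|t|>1$, and $t_*=\infty$ if there is no such root.*

*Remark* 2.1. The quotients in Corollary 2.4 are the Tapia indicators of interior-point theory [6]. They reveal the optimal partition of the problem. The bound $1/t_*$ is the same for all starting points, although the limit may vary.

*Remark* 2.2. For a linear program, it suffices to draw the diagonals of $R$ and $S$ once from a distribution with a density. With probability one, the resulting method has the property in Theorem 2.2(b), even if $b$, $c$, and $w^0$ are chosen afterwards with knowledge of the weights.

## 3. Some preliminary properties.

For $k\ge1$, write $\delta^k=u^k-u^{k-1}$, $r^k=Cu^k-b$, $s^k=s(w^k)$, and

$$q^k:=s^k-(\gamma-1)C^THr^k-U\delta^k,\qquad \nu_i^k:=\theta d_i\frac{(\delta_i^k)^2}{u_i^k}\ge0. \tag{3.1}$$

The vector $q^k$ collects the nonproximal terms of (1.4)–(1.5). For positive scalars $z,\bar z$ we have

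$$(z-\bar z)+\mu(\bar z-\bar z^2/z)=(1+\mu)(z-\bar z)-\mu(z-\bar z)^2/z.$$

Hence (1.4)–(1.5) read

$$q^k+D\delta^k=\nu^k. \tag{3.2}$$

Two rearrangements of (3.2) will be useful:

$$q_i^k=-d_i\delta_i^k\left(1-\theta+\theta u_i^{k-1}/u_i^k\right), \tag{3.3}$$

$$\theta d_i(u_i^{k-1})^2=u_i^k\left[q_i^k+(1-\theta)d_iu_i^k-(1-2\theta)d_iu_i^{k-1}\right]. \tag{3.4}$$

By (1.6), with $s^0=s(w^0)$,

$$s^k-s^{k-1}=M\delta^k+\gamma C^THr^k. \tag{3.5}$$

Taking differences in (3.2), we obtain for $k\ge2$

$$\nu^k-\nu^{k-1}=M\delta^k+C^TH\big(r^k+(\gamma-1)r^{k-1}\big)+(D-U)(\delta^k-\delta^{k-1}). \tag{3.6}$$

The first lemma combines the contraction estimate of [19, Lemma 3.4], the classical treatment of $\gamma$ in [8], and a polyhedral error bound. We include its proof for completeness.

**Lemma 3.1.** *If $\mathcal W^*\neq\emptyset$ and $0<\gamma<(1+\sqrt5)/2$, then $w^k$ converges R-linearly to some $w^\infty\in\mathcal W^*$, and $\nu^k$ converges R-linearly to $s^\infty:=s(w^\infty)$.*

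*Proof.* Let $D_x,D_y$ be the blocks of $D$, and let $G=\operatorname{diag}(D_x,\,D_y+B^THB,\,(\gamma H)^{-1})$. Take $w^*\in\mathcal W^*$ and put $s^*=s(w^*)$. By (3.1) and nonnegativity,

$$(u^k-u^*)^T(\nu^k-s^*)\le\theta\|\delta^k\|_D^2.$$

Substitute

$$\nu^k-s^*=M(u^k-u^*)-C^T(\lambda^k-\lambda^*)-(\gamma-1)C^THr^k+(D-U)\delta^k,$$

and use monotonicity, (1.6), and $A(x^k-x^*)=r^k-B(y^k-y^*)$. This gives

$$\begin{aligned}\|w^k-w^*\|_G^2\le{}&\|w^{k-1}-w^*\|_G^2-(1-2\theta)\|\delta^k\|_D^2-\|B\delta_y^k\|_H^2\\&-(2-\gamma)\|r^k\|_H^2+2(r^k)^THB\delta_y^k.\end{aligned} \tag{3.7}$$

For $z,z'>0$ and real $a,a'$ we have $(z-z')(a^2/z-a'^2/z')\le(a-a')^2$. Therefore

$$(\delta_y^k)^T(\nu_y^k-\nu_y^{k-1})\le\theta\|\delta_y^k-\delta_y^{k-1}\|_{D_y}^2.$$

Multiplying the $y$-rows of (3.6) by $2\delta_y^k$, and using $2\theta<1$ and Young's inequality, we get

$$2(r^k)^THB\delta_y^k\le\|\delta_y^{k-1}\|_{D_y}^2-\|\delta_y^k\|_{D_y}^2+(\gamma-1)^2\|r^{k-1}\|_H^2+\|B\delta_y^k\|_H^2.$$

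Together with (3.7), this shows that

$$V_k:=\operatorname{dist}_G(w^k,\mathcal W^*)^2+\|\delta_y^k\|_{D_y}^2+(\gamma-1)^2\|r^k\|_H^2$$

satisfies, for $k\ge2$ and some $\varepsilon>0$,

$$V_{k-1}-V_k\ge(1-2\theta)\|\delta^k\|_D^2+(1+\gamma-\gamma^2)\|r^k\|_H^2\ge\varepsilon\|w^k-w^{k-1}\|^2. \tag{3.8}$$

The residual $e(w)=(\min\{u,s(w)\},\,Cu-b)$ is piecewise affine and has zero set $\mathcal W^*$. By Robinson's theorem [17, Proposition 1], there is a constant $K$ such that $\operatorname{dist}(w,\mathcal W^*)\le K\|e(w)\|$ whenever $\|e(w)\|$ is small enough. Now

$$0\le\min\{u_i^k,\nu_i^k\}\le\sqrt{\theta d_i}\,|\delta_i^k|\quad\text{and}\quad\nu^k-s^k=O(\|w^k-w^{k-1}\|).$$

So $e(w^k)=O(\|w^k-w^{k-1}\|)$, which tends to zero by (3.8). It follows that $V_k=O(\|w^k-w^{k-1}\|^2)$. By (3.8), $V_k$ and $\|w^k-w^{k-1}\|$ decay geometrically, and both assertions follow. ∎

The next lemma says that the iteration has no decaying mode of constant sign, on any set of coordinates. This is where $\gamma\ge1$ and (2.3) are used.

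**Lemma 3.2.** *Let $\gamma\geq1$, and let (2.3) hold. For every real $t>1$ there is a positive diagonal matrix $\Lambda$ such that $\xi^T\Lambda L(t)\xi>0$ for all real $\xi\ne0$.*

*Proof.* Put $a=1+(\gamma-1)t\ge1$, $\tau=(t-1)^2/a$, and $\Lambda=\operatorname{diag}(I_n,(1+\tau)I_m)$. For $\xi=(x,y)\ne0$, direct expansion gives

$$\xi^T\Lambda(\Gamma-\tau U)\xi=\|C\xi\|_H^2+\tau\|By\|_H^2.$$

Let $\omega=\xi^T\Lambda M\xi=x^TM_1x+(1+\tau)y^TM_2y\ge0$. Applying (2.3) to $\Lambda^{1/2}\xi$ yields $\xi^T\Lambda D\xi>\kappa\omega$. Since $(t-1)/a\le\sqrt\tau$,

$$a^{-1}\xi^T\Lambda L(t)\xi>\|C\xi\|_H^2+(\kappa\tau-\sqrt\tau)\,\omega.$$

If $\tau\ge1$, the right-hand side is nonnegative. If $\tau<1$, then $\omega\le2\xi^TM\xi\le2\kappa\|C\xi\|_H^2$. The right-hand side is then at least $\left(\frac1{2\kappa}+\kappa\tau-\sqrt\tau\right)\omega\ge0$. ∎

**Lemma 3.3.** *Theorem 2.2(a) holds.*

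*Proof.* Fix $T$ and $i\notin T$ with $L_{iT}\not\equiv0$, and fix $j_0\in T$. In (2.2) we may normalize $\xi_{j_0}=1$. Then $L_{iT}(t)\xi$ is a nonzero polynomial, independent of $d$, in the $|T|$ variables $t$ and $\xi_j$, $j\ne j_0$. Its complex zero set $\mathcal X$ has dimension at most $|T|-1$.

Let $L^0(t)=L(t)-(t-1)^2D$, which is also independent of $d$. The first equation in (2.2) gives

$$d_j=-\frac{(L^0_{TT}(t)\xi)_j}{(t-1)^2\xi_j},\qquad j\in T.$$

So $d_T$ lies in the image of a Zariski-open subset of $\mathcal X$ under a rational map. The Zariski closure of this image has dimension at most $|T|-1$, and hence a nonzero complex polynomial vanishes on it. Multiply this polynomial by its conjugate, and take the product over the finitely many pairs $(T,i)$. ∎

The last lemma is a vector form of Pringsheim's theorem, and its proof adapts the classical one [7, Theorem IV.6]. The use of such theorems to exclude positive solutions of linear recursions comes from oscillation theory [11].

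**Lemma 3.4.** *Let $\phi_1,\dots,\phi_p$ be power series with nonnegative coefficients, and let $\rho\in(0,\infty)$ be the least of their radii of convergence. Let $\alpha_1,\dots,\alpha_p,\beta$ be analytic near $\rho$ and real on the real axis, with $\alpha_j(\rho)>0$ for all $j$. Then $\sum_j\alpha_j\phi_j=\beta$ cannot hold on an interval $(\rho-\varepsilon,\rho)$.*

*Proof.* Suppose that it does. For $t<\rho$ near $\rho$, denote the Taylor coefficients at $t$ by $\phi_{j,k}\ge0$, $\alpha_{j,k}$, and $\beta_k$. By continuity and Cauchy's estimates, there is $K\geq1$, independent of $t$, with

$$\alpha_{j,0}\ge1/K,\qquad|\alpha_{j,k}|\le K^{k+1},\qquad|\beta_k|\le K^{k+1}.$$

Put $\psi_k=K^{-k}\sum_j\phi_{j,k}$. Comparing the $k$th coefficients of the identity gives

$$\psi_k\le K^2\Big(1+\sum_{k'<k}\psi_{k'}\Big),$$

so $\psi_k\le(1+K^2)^{k+1}$. Hence $\sum_{j,k}\phi_{j,k}\eta^k<\infty$ for $\eta=1/(2K(1+K^2))$. All terms are nonnegative, so rearranging shows that each original series converges at $t+\eta$. For $t>\rho-\eta$ this is a contradiction. ∎

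## 4. Strict complementarity.

We work under the assumptions of Theorem 2.2(b). Let $w^\infty$ be the limit from Lemma 3.1, and put

$$P=\{i\mid u_i^\infty>0\},\qquad N=\{i\mid s_i^\infty>0\},\qquad Z=\{i\mid u_i^\infty=s_i^\infty=0\}.$$

We must show that $Z=\emptyset$. We first prove that the coordinates in $Z$, and all coordinates that influence them, would converge doubly exponentially. We then show that an LQP step cannot reduce a coordinate so quickly when $q_i^k$ is itself doubly exponentially small.

Put $v^k=u^k-u^\infty$, and define

$$\hat v(t)=\sum_{k\ge1}v^kt^k,\qquad\hat\sigma(t)=\sum_{k\ge1}(\nu^k-s^\infty)t^k.$$

By Lemma 3.1, both series have radius of convergence greater than $1$. Since $r^k=Cv^k$, (3.6) shows that

$$L(t)\hat v(t)+(t-1)\hat\sigma(t)\quad\text{is a polynomial.} \tag{4.1}$$

For $i\in N$ we have $u_i^k=\theta d_i(\delta_i^k)^2/\nu_i^k$, where $\nu_i^k\to s_i^\infty>0$, $u_i^k\to0$, and $(\delta_i^k)^2\le(u_i^k)^2+(u_i^{k-1})^2$. Hence, for some $\varepsilon>0$,

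$$u_i^k=O\big((u_i^{k-1})^2\big)\quad(i\in N),\qquad\beta_k:=\|u_N^k\|+\|u_N^{k-1}\|=O(e^{-\varepsilon2^k}). \tag{4.2}$$

In particular, $\hat v_N$ is entire. For $i\in P$, (3.1) gives

$$\nu_i^k-s_i^\infty=\nu_i^k=O\big((v_i^k)^2+(v_i^{k-1})^2\big). \tag{4.3}$$

Suppose now that $Z\ne\emptyset$. On the vertex set $P\cup Z$, draw an arc from $i$ to $j\neq i$ when $L_{ij}\not\equiv0$. Let $J$ be the set of vertices in $P$ that can be reached from $Z$, and put $Q=J\cup Z$. If $i\in Q$ and $j\in P\setminus J$, then $L_{ij}\equiv0$. Expanding this polynomial at $t=1$ gives

$$\Gamma_{ij}=M_{ij}=U_{ij}=0\qquad(i\in Q,\ j\in P\setminus J). \tag{4.4}$$

Let $\rho\in(1,\infty]$ be the radius of convergence of $\hat v_J$. If $J=\emptyset$, we set $\rho=\infty$ and omit all terms indexed by $J$. By (4.2)–(4.4), the rows $Q$ of (4.1) can be written as

$$\begin{aligned}L_{JJ}\hat v_J+L_{JZ}\hat v_Z&=h_J,\\L_{ZJ}\hat v_J+L_{ZZ}\hat v_Z+(t-1)\hat\sigma_Z&=h_Z.\end{aligned} \tag{4.5}$$

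Here $h$ collects the polynomial and the terms in $\hat v_N$ and $\hat\sigma_J$. It is analytic in the disc $|t|<\rho^2$.

**Lemma 4.1.** *The series $\hat v_Z$ and $\hat\sigma_Z$ converge for $|t|<\rho^2$.*

*Proof.* Their coefficients are $u_Z^k\geq0$ and $\nu_Z^k\ge0$. Let $\rho_0>1$ be the least radius of convergence of their components, and suppose that $\rho_0<\rho^2$.

By Lemma 3.2, $L_{JJ}(\rho_0)$ is nonsingular. Thus the Schur complement $W=L_{ZZ}-L_{ZJ}L_{JJ}^{-1}L_{JZ}$ is a rational matrix function, analytic at $\rho_0$. Eliminating $\hat v_J$ from (4.5) gives

$$W\hat v_Z+(t-1)\hat\sigma_Z=h_Z-L_{ZJ}L_{JJ}^{-1}h_J. \tag{4.6}$$

This identity of meromorphic functions holds in the unit disc, and hence throughout $|t|<\rho_0$. Its right-hand side is analytic at $\rho_0$.

Take $\Lambda$ from Lemma 3.2 at $t=\rho_0$. Given $z\ne0$, let $\xi_Z=z$, $\xi_J=-L_{JJ}(\rho_0)^{-1}L_{JZ}(\rho_0)z$, and $\xi=0$ outside $Q$. Then

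$$z^T\Lambda_{ZZ}W(\rho_0)z=\xi^T\Lambda L(\rho_0)\xi>0.$$

So no nonzero $z\ge0$ satisfies $W(\rho_0)z\le0$. By Ville's theorem of the alternative, some vector $\pi>0$ satisfies $\pi^TW(\rho_0)>0$. Also $(\rho_0-1)\pi>0$. Multiplying (4.6) by $\pi^T$ now contradicts Lemma 3.4. ∎

**Lemma 4.2.** *The series $\hat v_Q$ and $\hat\sigma_Q$ are entire.*

*Proof.* By Lemma 4.1 and (4.3), it is enough to prove that $\rho=\infty$. We may assume $J\neq\emptyset$.

We claim that $L_{QJ}(t)$ has full column rank for every complex $t\ne1$. Otherwise, take a nonzero null vector, and let $T\subseteq J$ be its support. Follow a path from $Z$ to $T$, and let $i$ be the last vertex before the path first enters $T$. Then $i\in Q\setminus T$, $L_{iT}\not\equiv0$, and (2.2) holds. This is impossible, because $d$ is not exceptional.

By (4.5) and Lemma 4.1, $L_{QJ}\hat v_J$ extends analytically to $|t|<\rho^2$. Given $t_0\ne1$ in this disc, choose a maximal minor of $L_{QJ}$ that is nonzero at $t_0$. Cramer's rule then gives a meromorphic extension of $\hat v_J$ to the disc that is analytic at $t_0$. The meromorphic extension is unique, so its only possible pole is $t=1$. That point lies inside the original disc of convergence, so it is not a pole either.

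Hence $\hat v_J$ is analytic in $|t|<\rho^2$, and $\rho\ge\rho^2$. Since $\rho>1$, we conclude that $\rho=\infty$. ∎

**Lemma 4.3.** *With $\varepsilon$ as in (4.2), $\|v_Q^k\|+\|q_Q^k\|=O(e^{-\varepsilon2^k})$.*

*Proof.* Put $\alpha_k=\|v_Q^k\|+\|s_Q^k\|$. By (3.1), (3.2), and (4.4), $s_Q^k$ is a fixed linear function of $\nu_Q^k$, $v^k_{Q\cup N}$, and $v^{k-1}_{Q\cup N}$. Since $s_Q^\infty=0$, Lemma 4.2 and (4.2) give

$$\alpha_k^{1/k}\to0. \tag{4.7}$$

We now run the iteration backward. By (3.3), $|\delta_i^k|\le2|q_i^k|/d_i$. If $i\in Q$ belongs to the $y$-block, the $i$th row of $U$ is zero. So (3.1) and (4.4) give $|q_i^k|+|\delta_i^k|=O(\alpha_k+\beta_k)$. If $i\in Q$ belongs to the $x$-block, then $(U\delta^k)_i$ involves only $y$-coordinates in $Q\cup N$, and the same bound follows. Thus

$$\|q_Q^k\|+\|\delta_Q^k\|=O(\alpha_k+\beta_k). \tag{4.8}$$

Combining (4.8), (3.5), and (4.4), we find $K\geq1$ with $\alpha_{k-1}\le K(\alpha_k+\beta_k)$ for all $k\geq2$. Iterating gives

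$$\alpha_k\le K^p\alpha_{k+p}+\sum_{j=1}^pK^j\beta_{k+j}.$$

By (4.7), the first term tends to zero as $p\to\infty$. Since $2^{k+j}\ge2^k+2^j$ for $j,k\geq1$, (4.2) yields $\alpha_k=O(e^{-\varepsilon2^k})$. The assertion now follows from (4.8). ∎

*Proof of Theorem* 2.2. Part (a) is Lemma 3.3, and R-linear convergence is Lemma 3.1. Suppose that $Z$ contains an index $i$. By (3.4) and Lemma 4.3, there is $K>0$ such that

$$(u_i^{k-1})^2\le Ke^{-\varepsilon2^k}u_i^k\qquad\forall k\geq1.$$

The iterates are positive, so we may put $\ell_k=2^{-k}\ln u_i^k$. Then

$$\ell_k\ge\ell_{k-1}+\varepsilon-2^{-k}\ln K.$$

Hence $\ell_k\to+\infty$, which contradicts $u_i^k\to0$. Therefore $Z=\emptyset$. ∎

For the remaining proofs, note that any two solutions, with primal parts $u,\bar u$ and slacks $s,\bar s$, satisfy

$$0\le(u-\bar u)^TM(u-\bar u)=(u-\bar u)^T(s-\bar s)=-u^T\bar s-\bar u^Ts\le0. \tag{4.9}$$

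*Proof of Theorem* 2.3. Clearly (iii) implies (i).

Suppose that (ii) holds. The positive semidefinite matrix $M+M^T$ then vanishes on $\ker C$, so the first inequality of (2.3) holds for some $\kappa\ge1$. The second holds when all entries of $d$ are large. By Theorem 2.2(a), some such $d$ is not exceptional, and Theorem 2.2(b) gives (iii).

Suppose that (ii) fails. The space $\ker C$ is spanned by its nonzero vectors of minimal support, and $\{\xi\mid\xi^TM\xi=0\}$ is a subspace. So some $\xi\in\ker C$ of minimal support $T$ has $\xi^TM\xi>0$. Fix $i\in T$. Let $\bar u$ be the indicator vector of $T\setminus\{i\}$, and let $\bar s$ be that of the complement of $T$. With $b=C\bar u$ and $c=\bar s-M\bar u$, the point $(\bar u,0)$ is a solution with slack $\bar s$.

Let $(u,\lambda)$ be any solution, with slack $s$. By (4.9), $u$ is supported in $T$, and $s$ vanishes on $T\setminus\{i\}$. By minimality of $T$, $u-\bar u$ is a multiple of $\xi$, and (4.9) forces $u=\bar u$. Then $s-\bar s=-C^T\lambda$, so $0=\xi^T(s-\bar s)=\xi_is_i$. Thus $u_i=s_i=0$ in every solution, and (i) fails. ∎

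*Proof of Corollary* 2.4. Since $Z=\emptyset$, (4.9) gives $P=P^*$. The statements on the individual coordinates follow from $u_P^\infty>0$ and (4.2).

Let $\rho>1$ now denote the radius of convergence of $\hat v_P$. By (4.1)–(4.3), $L_{PP}\hat v_P$ extends analytically to $|t|<\rho^2$. By Lemma 3.2, $\det L_{PP}\not\equiv0$. So $\hat v_P$ extends meromorphically to this disc, and each of its poles is a root of $\det L_{PP}$ of modulus at least $\rho>1$. Hence $\rho\ge\min\{t_*,\rho^2\}$, which implies $\rho\ge t_*$. The bound for $w^k$ follows from (4.2) and $\lambda^k-\lambda^\infty=\gamma HC\sum_{j>k}v^j$. ∎

## 5. Some counterexamples.

Each problem below has a strictly complementary solution. In Examples 5.2–5.4 only the $x$-block is shown. One may append a variable $y$ with $B=0$ and $g=0$, which stays at its positive initial value.

**Example 5.1** (the logarithmic term is needed). Consider $\min\{y\mid x+y=0,\ x,y\ge0\}$, whose solutions are $(0,0,\lambda)$ with $\lambda\le0$. The quadratically regularized ADM [19, (1.7)–(1.9)], with any scalars $R,S,H>0$ and $\lambda^0=0$, first solves

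$$0\le x\perp H(x+y^0)+R(x-x^0)\ge0,\qquad0\le y\perp1+H(x^1+y)+S(y-y^0)\ge0.$$

If $0<Sy^0\le1$ and $0<Rx^0\le Hy^0$, it stops at $w^1=(0,0,0)$, where both $x$ and its slack vanish. So no choice of weights gives that method the property in Theorem 2.2(b).

**Example 5.2** (the bound $\gamma\ge1$ is sharp). Let $0<\gamma<1$, $n=1$, $f=0$, and $H=1$, with the constraint $x=0$. The polynomial

$$1+(\gamma-1)t+d(t-1)^2+\theta d(t-1)^3$$

is positive at $t=1$. For all small $d>0$ it is negative at $t=2/(1-\gamma)$, so it has a root $t>1$. Substitution in (3.2) and (3.5) shows that

$$x^k=t^{-k},\qquad s^k=-\lambda^k=-\frac{\gamma\,t^{-k}}{t-1}$$

is a trajectory of the method. Its limit has $x=s=0$. The failure thus occurs for a whole interval of weights.

**Example 5.3** (existence for a single instance is not enough). Let $n=2$, $A=0$, $b=0$, and $f(x)=(x_1+x_2-1)(1,1)^T$. The weights are arbitrary. Put $\varphi_k=x_1^k+x_2^k-1$ and $a=(1+2/d_1+2/d_2)^{-1}$. Start with $\varphi_0>0$ and $d_2x_2^0\le\frac12a^2\varphi_0$.

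Since $q_1^k=q_2^k=\varphi_k$, (3.3) gives $\varphi_k\ge a\varphi_{k-1}>0$. Suppose that $d_2x_2^{k-1}\le\frac12a^2\varphi_{k-1}$. Then $d_2x_2^{k-1}\le\frac12a\varphi_k$, and (3.4) gives

$$x_2^k\le2\theta d_2(x_2^{k-1})^2/\varphi_k\le ax_2^{k-1}.$$

Hence $d_2x_2^k\le\frac12a^2\varphi_k$, and by induction $x_2^k\to0$. The limit is $x=(1,0)$ with $s=0$, although $x=(\frac12,\frac12)$ is strictly complementary.

**Example 5.4** (some weights must be excluded). Let $x=(x_0,z)\in\mathcal R\times\mathcal R^3$ and $\mathbf 1=(1,1,1)^T$. Let the columns of $E\in\mathcal R^{3\times2}$ be an orthonormal basis of $\mathbf 1^\perp$. Take $f=0$, $H=I_3$, $D=I_4$, $\gamma=1$, and the constraints

$$E^Tz=0,\qquad\sqrt3\,(x_0+\mathbf 1^Tz-3)=0.$$

We show that an open set of starting points leads to $x=(0,\mathbf 1)$ with $s=0$. The cause is a rotation of $z$ in $\mathbf 1^\perp$. It does not act on $x_0$ to first order, but it pushes $x_0$ to zero through the terms $\nu^k$.

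Put $\epsilon_k=2^{-k/2}\epsilon_0$ with $\epsilon_0>0$, and introduce coordinates by

$$x_0^k=\epsilon_k^2\chi_k,\qquad z^k=\mathbf 1+\epsilon_k\xi_k+\tfrac13\epsilon_k^2m_k\mathbf 1,\qquad s_0^k=\epsilon_k^2p_k,\qquad s_z^k=\epsilon_k\eta_k+s_0^k\mathbf 1,$$

where $\xi_k,\eta_k\in\mathbf 1^\perp$. Write $\zeta_k=\xi_k+\mathrm i\eta_k$ and $\psi_k=m_k+\mathrm ip_k$. Then (3.2) and (3.5) become

$$\begin{aligned}(1-\mathrm i)\zeta_k&=\sqrt2\,\zeta_{k-1}+\epsilon_kEE^Tn_k,\\\chi_k(p_k+\chi_k-2\chi_{k-1})&=\theta(\chi_k-2\chi_{k-1})^2,\\(1-3\mathrm i)\psi_k&=2\psi_{k-1}+\mathbf 1^Tn_k+3\mathrm i\chi_k,\end{aligned} \tag{5.1}$$

where

$$(n_k)_j=\frac{\theta}{z_j^k}\left[\xi_k-\sqrt2\,\xi_{k-1}+\tfrac13\epsilon_k(m_k-2m_{k-1})\mathbf 1\right]_j^2.$$

Let $\mathcal O$ be the compact set of all $\xi+\mathrm i\eta$ with $\xi,\eta$ orthonormal in $\mathbf 1^\perp$. It is invariant under multiplication by $e^{\mathrm i\pi/4}$. Put $\psi^*=\theta(-1+3\mathrm i)/10$. For the data $\epsilon_k=0$, $\zeta_{k-1}\in\mathcal O$, $\chi_{k-1}=0$, and $\psi_{k-1}=\psi^*$, system (5.1) has the solution

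$$(\zeta_k,\chi_k,\psi_k)=(e^{\mathrm i\pi/4}\zeta_{k-1},\,0,\,\psi^*).$$

There, its Jacobian with respect to the unknowns is block triangular, with nonsingular diagonal blocks $1-\mathrm i$, $3\theta/10$, and $1-3\mathrm i$. By the implicit function theorem and compactness, (5.1) has a nearby solution for all data in a fixed neighborhood of these values.

For this solution, $p_k+\chi_k-2\chi_{k-1}$ is close to $3\theta/10$. If $\chi_{k-1}>0$ and the neighborhood is small enough, the second equation therefore gives $0<\chi_k\le\chi_{k-1}/2$. The corresponding $x^k$ is positive, so by uniqueness it is the iterate of the method.

Put $a_k=\operatorname{dist}(\zeta_k,\mathcal O)$. The first equation gives $\mathbf 1^Tn_k=\theta\|\eta_k\|^2+O(\epsilon_k)$. Hence, for a constant $K$,

$$a_k\le a_{k-1}+K\epsilon_k,\qquad|\psi_k-\psi^*|\le\tfrac2{\sqrt{10}}|\psi_{k-1}-\psi^*|+K(a_k+\epsilon_k+\chi_k).$$

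Choose $\epsilon_0$, $a_0$, $\chi_0>0$, and $|\psi_0-\psi^*|$ sufficiently small. Since $\sum_k\epsilon_k=O(\epsilon_0)$ and $2/\sqrt{10}<1$, induction shows that the data stay in the neighborhood forever. Thus $x^k\to(0,\mathbf 1)$ and $s^k\to0$, whereas $x=(\frac32,\frac12\mathbf 1)$ with $\lambda=0$ is strictly complementary.

## 6. Conclusions.

We have shown that the interior-point property of the LQP-based decomposition method carries over to its limit. With generic weights and $1\le\gamma<(1+\sqrt5)/2$, the method finds a strictly complementary solution of every solvable linear program or skew affine VI of the form (1.1)–(1.2), from every positive starting point. With sufficiently large generic weights, the same holds for all monotone matrices $M$ and constraint matrices $C$ that guarantee the existence of such a solution.

The analysis assumes exact subproblem solutions and is asymptotic. It gives no explicit lower bound on $\min_i(u_i^\infty+s_i^\infty)$. Such a bound would lead to an iteration count for recognizing the optimal partition, and it remains open.
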